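# Nearly Tight Bandwidth Laws for Deterministic Neighbor-Only Coverage in Robot Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O(\log^3k)$, the best worst-case approximation ratio that $n$ robots can deterministically guarantee for weighted coverage. The network is fixed in advance, and each robot can evaluate the objective only on the actions of $k$ robots: itself and its neighbors. The Resource-Aware distributed Greedy algorithm (RAG) of Xu, Garimella, and Tzoumas has ratio $\Theta(k/n)$ on the best such network. We show that the optimal ratio is

$$\tilde\Theta\big(\min\{k^{4/3}/n,\ (k/n)^{2/3}\}\big)$$

for arbitrary finite action sets, and

$$\tilde\Theta\big(\min\{k^{3/2}/n,\ (k/n)^{1/2}\}\big)$$

for any fixed number $m\ge2$ of actions per robot. Thus, up to logarithmic factors, the returns to bandwidth increase until $k=\sqrt n$ and diminish only afterwards. One polynomial-time algorithm on an explicit network attains both rates. The impossibility results use exponentially many actions and two actions, respectively. They hold on every fixed network, even with unlimited computation and exchange of numbers. They also limit a posteriori certificates, but not guarantees in expectation.

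## I. Introduction

Large robot teams that map or monitor a crowded area must avoid duplicating one another's observations, although each robot can hear from only a few teammates. A designer therefore needs to know how much guaranteed performance each additional neighbor buys.

Xu, Garimella, and Tzoumas [1] formulate this task as submodular maximization in which robots use information about their neighbors only. Their algorithm, RAG, is deterministic and terminates in time linear in the team size. Its a priori bound subtracts the overlap between non-neighbors, and can be vacuous when that overlap is large. Its a posteriori bound has approximately diminishing returns in the neighborhoods, which leads the authors to favor sparse networks.

That analysis concerns one algorithm. In this paper, we ask what the best algorithm on the best network can guarantee. We focus on coverage, the objective in the experiments of [1], with no assumption on overlap or curvature.

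**Contributions.** Let each of $n$ robots have at most $k-1$ neighbors, and define

$$\Gamma\triangleq\min\{k,\ n/k\}.$$

We consider deterministic algorithms that access the objective through evaluations, on a network fixed in advance. RAG's best worst-case ratio is $\Theta(k/n)$, and we determine how far it can be improved:

- *Algorithm.* For coverage, the ratio can be improved by a factor $\Omega(\Gamma^{1/3})$ in general, and by $\Omega(\sqrt{\Gamma/m})$ with $m$ actions per robot. The number of communication rounds remains $O(n)$.
- *Impossibility.* Up to a factor $O(\log^3k)$, the first improvement is the largest possible for unrestricted action sets. The second is the largest possible for each fixed $m\ge2$.
- *Role of coverage.* For the wider class of 2nd-order submodular functions analyzed in [1], only a constant-factor improvement is possible.

The improvement peaks at $k=\sqrt n$, where it is of order $n^{1/6}$ in general and $n^{1/4}$ for fixed $m$.

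**Organization of the Remaining Paper.** Section II reviews related work, and Section III defines the problem. Section IV gives the algorithm. Sections V and VI treat approximation guarantees and decision time. The appendices contain the proofs for Section V.

## II. Related Work

We discuss (i) greedy coordination with limited information, (ii) limited access to the objective, and (iii) the techniques we build on.

*a) Greedy coordination with limited information.* Sequential Greedy has ratio $1/2$ [2]. When robots see only some of their predecessors, its ratio is governed by the information graph [3], [4], and is at best of order $k/n$ with fewer than $k$ in-neighbors. Instance-dependent bounds use pairwise redundancy [5], centralization of information [1], [7], or curvature and value of coordination [6]. These works analyze particular decision rules. We instead optimize over all deterministic rules and all networks.

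*b) Limited access to the objective.* Downie, Gharesifard, and Smith [8] show that evaluations on sets of size $k$ cannot guarantee more than $k/n$ when selecting $n$ elements for a general submodular function. Their positive results depend on curvature. We know of no earlier deterministic, curvature-free coverage guarantee that beats order $k/n$ in the neighbor-only model.

Dobzinski, Nisan, and Oren [9] bound deterministic simultaneous matching protocols by changing the instance after seeing the output. Our impossibility proofs follow that strategy.

*c) Techniques.* Linial and Nisan [10] showed that small intersections can leave the size of a union undetermined. Lemma 2 is a version of this fact, with interpolation nodes at squares as in [11] and mixtures of random sets as in [12]. Lemma 3 uses a duality argument familiar from bounded independence [13].

The algorithm combines enlarged greedy solutions [14], vector balancing by conditional expectations [15], and a quadratic bound on unions in the spirit of [16]. Our contributions are their combination into a guarantee that needs only pairwise overlaps, and the matching constructions.

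## III. Neighbor-Only Coverage

We use the notation:

- $\mathcal N=\{1,\dots,n\}$ is the set of robots.
- $\mathcal V_i$ is robot $i$'s finite, nonempty action set. These sets are disjoint, and $\mathcal V$ is their union.
- A *joint action* $\mathcal A$ contains one action per robot, and $\mathrm{OPT}(f)\triangleq\max_{\mathcal A}f(\mathcal A)$.
- $f(a\mid\mathcal S)\triangleq f(\mathcal S\cup\{a\})-f(\mathcal S)$.

**Communication Network.** Robot $i$ receives actions from its neighbors $\mathcal N_i$. Its *view* is $W_i\triangleq\mathcal N_i\cup\{i\}$. A network, possibly directed, has *bandwidth $k$* if every view has at most $k$ robots. Throughout, $3\le k\le n$.

**Objective Function.** We consider two classes.

**Definition 1** (Coverage Function). Let $\mu$ be a nonnegative measure on a finite set of points, and let each action $a$ have a *footprint* $F(a)$, a set of points. Write $F(\mathcal S)=\bigcup_{a\in\mathcal S}F(a)$. Then $f(\mathcal S)=\mu(F(\mathcal S))$ is a coverage function.

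**Definition 2** (2nd-order Submodular Function [1]). A normalized, non-decreasing, submodular $f$ is 2nd-order submodular if, for all $s\in\mathcal V$ and disjoint $\mathcal A,\mathcal B,\mathcal C\subseteq\mathcal V$,

$$f(s\mid\mathcal C)-f(s\mid\mathcal A\cup\mathcal C)\ge f(s\mid\mathcal B\cup\mathcal C)-f(s\mid\mathcal A\cup\mathcal B\cup\mathcal C).$$

Every coverage function is 2nd-order submodular [5].

**Information Access.** Robot $i$ may evaluate $f$ on any subset of $\bigcup_{j\in W_i}\mathcal V_j$, including subsets with several candidate actions of one robot. A *neighbor-only algorithm* learns about $f$ only through such evaluations. Two functions are *indistinguishable* if all such evaluations agree.

**Problem 1** (Optimal Deterministic Guarantee). Find $\rho_m(n,k)$, the supremum of $\rho$ such that some network of bandwidth $k$ and some deterministic neighbor-only algorithm satisfy

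$$f(\mathcal A)\ge\rho\,\mathrm{OPT}(f)$$

for every coverage function with at most $m$ actions per robot. We write $\rho_\infty$ when $m$ is unrestricted.

**Remark 1** (Scope). Our impossibility results allow all evaluations to be pooled at one computer. Our algorithm sends messages between neighbors only. Footprints are arbitrary sets, and the model excludes protocols that exploit a known geometry or relay descriptions of footprints.

## IV. Balanced Multi-Pass Greedy (BMG) Algorithm

### A. The Network

Set

$$b=\lfloor k/3\rfloor,\qquad Z=\lceil n/b\rceil,\qquad D=\min\{b,Z\}.$$

Split the robots, in order, into $Z$ *cells* of $b$ robots. Split the cells, in order, into *clusters* of $D$ cells. Only the last cell and the last cluster may be smaller.

Make each cell a clique, and call its first robot its *leader*. Number the cells within each cluster from 1. For cells $d<c$ of a cluster, connect the $c$-th robot of cell $d$ to every robot of cell $c$. We call this robot the *liaison* of $(d,c)$. It exists because cell $d$ is full and $c\le b$.

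All links are undirected. A view contains the robot's own cell, at most one other cell, and at most $D-1$ further liaisons. Its size is therefore less than $3b\le k$.

### B. The Algorithm

Let $m=\max_i|\mathcal V_i|$, and set

$$R=\min\{m,\lceil D^{1/3}\rceil\},\qquad\lambda=2\sqrt{RD}.$$

Each cell prepares $R$ plans and executes one. Norms and inner products below are in $L^2(\mu)$.

**Algorithm 1: BMG, run in every cluster.**

1. *Prepare plans, in all cells in parallel.* Cell $c$ starts with an empty list. In each pass $t=1,\dots,R$, its robots take turns appending and broadcasting an action of largest marginal gain with respect to the whole list. The actions of pass $t$ form plan $t$. Let $\mathcal S_c^t$ be the list after that pass, with $\mathcal S_c^0=\emptyset$, and define
$$B_c^t=F(\mathcal S_c^t)\setminus F(\mathcal S_c^{t-1}),\qquad B_c=F(\mathcal S_c^R),\qquad v_c^t=R\,\mathbf 1_{B_c^t}-\mathbf 1_{B_c}.$$
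2. *Choose plans, for $c=1,2,\dots$ in turn.* For each $d<c$, the liaison of $(d,c)$ sends the $R$ numbers $\langle v_d^{t_d},v_c^t\rangle$ to the leader of $c$. The leader announces to its cell an index $t_c$ minimizing
$$g_c(t)=\|v_c^t\|^2-\lambda\int v_c^t\,d\mu+2\sum_{d<c}\langle v_d^{t_d},v_c^t\rangle.\tag{1}$$
3. *Execute.* Cell $c$ executes plan $t_c$.

Only permitted evaluations are needed. The leader obtains $\mu(B_c^t)=f(\mathcal S_c^t)-f(\mathcal S_c^{t-1})$, which determines the first two terms of (1). The liaison obtains the inner products from

$$\begin{aligned}\mu(B_d^s\cap B_c^t)={}&f(\mathcal S_d^s\cup\mathcal S_c^{t-1})+f(\mathcal S_d^{s-1}\cup\mathcal S_c^t)\\&-f(\mathcal S_d^{s-1}\cup\mathcal S_c^{t-1})-f(\mathcal S_d^s\cup\mathcal S_c^t).\end{aligned}$$

### C. Comparison to RAG

RAG executes its first greedy choices, so many robots may select the same attractive area. BMG instead makes the executed plans a representative sample of all prepared plans, with sampling error $\sum_cv_c^{t_c}$.

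This error is negative at every point that is planned but missed. Step 2 keeps the error small in mean square and prevents its integral from being very negative. A large missed area must therefore be offset on a large covered area.

## V. Approximation Guarantees

### A. A Priori Bound of BMG

**Theorem 1** (Guarantee). *On the network of Section IV-A, for every coverage function with at most $m$ actions per robot,*

$$f(\mathcal A^{\rm BMG})\ge\frac1{215}\,\frac kn\,\max\Big\{\Gamma^{1/3},\sqrt{\Gamma/m}\Big\}\,\mathrm{OPT}(f).$$

A cluster loses a factor of order $D/R$ by preparing only $R$ plans, and of order $\sqrt{RD}$ by choosing among them. These losses add, and they balance at $R\approx D^{1/3}$. The first disappears when $R=m$. The cluster size $D$ is limited by both the bandwidth and the team size, which explains the two terms of $\Gamma$.

### B. Limits on All Algorithms

**Theorem 2** (Impossibility). *There is an absolute constant $C$ with the following property. Fix any network of bandwidth $k$, and let $(m,\gamma)$ be $(2,1/2)$ or $(2^n,1/3)$. There is a coverage function $f_0$ with $m$ actions per robot such that, for every joint action $\mathcal A$, some coverage function $f_{\mathcal A}$ is indistinguishable from $f_0$ and satisfies*

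$$\frac{f_{\mathcal A}(\mathcal A)}{\mathrm{OPT}(f_{\mathcal A})}\le C\,\frac kn\,\Gamma^\gamma\log^3k.\tag{2}$$

A deterministic algorithm that outputs $\mathcal A$ on $f_0$ also outputs it on $f_{\mathcal A}$. Since $\rho_m$ is non-increasing in $m$, the two theorems give the main result.

**Corollary 1** (Bandwidth Laws). *With $\tilde\Theta$ hiding a factor $O(\log^3k)$, and for each fixed $m\ge2$,*

$$\rho_\infty(n,k)=\tilde\Theta\Big(\frac kn\,\Gamma^{1/3}\Big),\qquad\rho_m(n,k)=\tilde\Theta\Big(\frac kn\,\Gamma^{1/2}\Big).$$

For large bandwidth, letting the robots configure the network does not help.

**Corollary 2** (Self-Configured Networks). *If $k\ge\sqrt n$, the bound (2), with a larger $C$, also limits deterministic algorithms that choose neighbors adaptively from earlier evaluations, provided each robot acquires at most $k-1$ neighbors in total.*

**Remark 2** (A Posteriori Bounds and Randomization). Theorem 2 holds however $\mathcal A$ was chosen. Hence no always-valid a posteriori bound computed from neighbor-only evaluations can certify a ratio above (2) on $f_0$, even for a randomly chosen joint action. Guarantees in expectation are not limited in this way. For example, uniformly random actions achieve $1/m$ in expectation.

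**Remark 3** (Optimizing Is Easier Than Evaluating). With one action per robot, Lemmas 1 and 2 give indistinguishable coverage functions whose team values differ by a factor $\Omega(n/(k\log k))$. Thus, when $\Gamma$ is polynomial in $n$, BMG's approximation factor is polynomially smaller than the worst-case uncertainty in the team's coverage.

### C. Comparison to the State of the Art

**Proposition 1** (RAG and 2nd-order Submodularity).

1. *On every network of bandwidth $k$, RAG's worst-case ratio is at most $4k/n$, even for coverage with two actions per robot.*
2. *On $\lceil n/k\rceil$ disjoint cliques of size at most $k$, its ratio is at least $k/(4n)$ for all normalized, non-decreasing, submodular functions.*
3. *On every network of bandwidth $k$, every deterministic neighbor-only algorithm has worst-case ratio $O(k/n)$ for 2nd-order submodular functions with two actions per robot.*

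**Table I.** Deterministic worst-case ratios on the best fixed network.

| Algorithm and objective | $k\le\sqrt n$ | $k\ge\sqrt n$ |
|---|---|---|
| RAG, coverage | $\Theta(k/n)$ | $\Theta(k/n)$ |
| Optimal, 2nd-order submodular | $\Theta(k/n)$ | $\Theta(k/n)$ |
| Optimal, coverage | $\tilde\Theta(k^{4/3}/n)$ | $\tilde\Theta((k/n)^{2/3})$ |
| Optimal, coverage with fixed $m\ge2$ | $\tilde\Theta(k^{3/2}/n)$ | $\tilde\Theta((k/n)^{1/2})$ |

These results do not contradict the instance-dependent bounds of [1]. They show that the diminishing returns identified there for RAG's bound do not extend to the best achievable guarantee.

## VI. Decision Time Analysis

Following [1], let $\tau_f$, $\tau_c$, and $\tau_\#$ be the times to evaluate $f$, transmit an action, and transmit a number. Links operate in parallel, and arithmetic is not counted.

**Proposition 2** (Decision Time). *BMG terminates in time*

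$$O\big(k\,\Gamma^{1/3}(\tau_c+\tau_\#+m\tau_f)\big).$$

*Proof.* Step 1 has at most $Rb$ turns, each with at most $m+1$ evaluations and one broadcast. Each leader and liaison then makes at most $(R+1)^2$ evaluations, in parallel. Step 2 has at most $D$ turns, each taking $(R+1)\tau_\#$. Finally, $R\le D\le b\le k$ and $R=O(\Gamma^{1/3})$. ∎

The factor $k\Gamma^{1/3}$ is always at most $n$, and is at most $n^{2/3}$ when $k\le\sqrt n$.

## VII. Summary and Concluding Remarks

We determined the optimal deterministic guarantee for neighbor-only coverage on fixed networks, up to a factor $O(\log^3k)$. It exceeds RAG's worst-case ratio by $\Gamma^{1/3}$ for unrestricted action sets, and by $\Gamma^{1/2}$ for action sets of fixed size. These gains are asymptotic, and our constants give no improvement at the team sizes simulated in [1].

We leave open the exact logarithmic factors, the transition between the two laws as $m$ grows, and adaptive neighbor selection when $k<\sqrt n$.

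## Appendix I

*Proof of Theorem 1.* Fix a cluster. All integrals are with respect to $\mu$. Define

$$Y=\sum_c\mathbf 1_{B_c},\qquad\Delta=\sum_cv_c^{t_c},\qquad U=\bigcup_cB_c^{t_c},\qquad u=\mu(U),\qquad J=\int_{U^c}Y.$$

Then $u\le f(\mathcal A^{\rm BMG})$. Since $Y\le D$,

$$\int Y\le J+Du.\tag{3}$$

*a) The missed area.* The sets $B_c^t$ partition $B_c$. Hence $\sum_tv_c^t=0$, and the average of $g_c(t)$ over $t$ is $(R-1)\mu(B_c)$. The minimum is at most the average, so

$$\int(\Delta^2-\lambda\Delta)=\sum_cg_c(t_c)\le R\int Y.\tag{4}$$

Outside $U$ we have $\Delta=-Y$, so the left integrand is at least $\lambda Y$. On $U$ it is at least $-\lambda^2/4=-RD$. Thus (3) and (4) give

$$\lambda J-RDu\le RJ+RDu.$$

Since $R\le D$, we have $\lambda-R\ge\sqrt{RD}$, and therefore

$$J\le2\sqrt{RD}\,u.\tag{5}$$

*b) The area outside the plans.* Fix an optimal joint action. Let $\mathcal O$ be its part in the cluster and $\mathcal O_c$ its part in cell $c$. In every pass, a robot of cell $c$ with optimal action $o$ gains at least $\mu(F(o)\setminus B_c)$. Summing over robots and passes,

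$$\mu(F(\mathcal O_c)\setminus B_c)\le\mu(B_c)/R.$$

Also $\mu(\bigcup_cB_c)\le u+J$. By (3) and (5),

$$f(\mathcal O)\le u+J+\frac{J+Du}R\le\Big(1+4\sqrt{RD}+\frac DR\Big)u.$$

If $R<m$, then $D^{1/3}\le R\le2D^{1/3}$, and the right side is at most $8D^{2/3}u\le8\sqrt{mD}\,u$.

If $R=m$, each robot either appended all its actions or had largest gain zero in some pass. Thus $\mu(F(\mathcal O_c)\setminus B_c)=0$, and

$$f(\mathcal O)\le u+J\le3\sqrt{mD}\,u\le3\sqrt2\,D^{2/3}u.$$

In both cases,

$$f(\mathcal O)\le8\min\{D^{2/3},\sqrt{mD}\}\,f(\mathcal A^{\rm BMG}).\tag{6}$$

*c) All clusters.* There are at most $2Z/D$ clusters. By subadditivity and (6), the ratio is at least

$$\frac{\max\{D^{1/3},\sqrt{D/m}\}}{16Z}.$$

Since $b\ge k/5$, we have $Z\le6n/k$ and $D\ge\Gamma/5$. The theorem follows from $96\sqrt5<215$. ∎

## Appendix II

We prove three lemmas for Theorem 2. The first finds many robots of which each view sees few. Set $\ell=\lceil\ln4k\rceil$.

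**Lemma 1.** *There is a set $H$ of $h\ge n\ell/(4e^2k)$ robots that meets every view in at most $\ell$ robots. Moreover, $H$ can be colored with $\chi=\lfloor2\ell\Gamma\rfloor$ colors so that its robots in any one view have distinct colors.*

*Proof.* At least $n/2$ robots lie in at most $2k$ views each. Call them ordinary. Sample every robot independently with probability $p=\ell/(e^2k)\le1$. Keep a sampled ordinary robot if each view containing it has at most $\ell$ sampled robots.

Given that an ordinary robot is sampled, it is discarded with probability at most

$$2k\binom k\ell p^\ell\le2k\,e^{-\ell}\le\tfrac12.$$

Some outcome therefore keeps at least $np/4$ robots. Let $H$ consist of $h=\lceil np/4\rceil$ of them.

Each robot of $H$ shares a view with at most $2k(\ell-1)$ others, so $2k\ell$ colors suffice. So do $h\le2\ell n/k$ colors. ∎

We use the following notation.

- A *marked set* is a set $T\subseteq H$ with a bit, its mark, attached to each member.
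- $\delta_i$ is the unit mass at $\{i\}$, and $\delta_{i,j}$ is the unit mass at $\{i\}$ with mark $j$.
- For a measure $\sigma$ on sets and a distribution $\pi$ on $\{0,1\}^H$, the measure $\sigma\otimes\pi$ draws the marks from $\pi$ independently of the set.
- Two signed measures on sets, or on marked sets, are *equivalent*, written $\equiv$, if for every view $W$ they give equal mass to each nonempty restriction to $W$.

The second lemma imitates one private point per robot using small total mass.

**Lemma 2.** *There are nonnegative measures $\sigma^+,\sigma^-$ on subsets of $H$, of combined mass at most $4\ell^2$, such that*

$$\sigma^+\equiv\sigma^-+\sum_{i\in H}\delta_i.\tag{7}$$

*Proof.* Let $p_j=j^2/\ell^2$ for $1\le j\le\ell$. Lagrange interpolation gives $P(0)=\sum_j\alpha_jP(p_j)$ for every polynomial $P$ of degree less than $\ell$, where

$$|\alpha_j|=\prod_{r\ne j}\frac{r^2}{|r^2-j^2|}=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le2.$$

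Let $Q_p$ be the law of a set containing each robot of $H$ independently with probability $p$. Put $\sigma=\sum_j(\alpha_j/p_j)Q_{p_j}$. For a view $W$ with $|W\cap H|=w\le\ell$ and a nonempty $S\subseteq W\cap H$,

$$\sigma\{T:T\cap W=S\}=\sum_j\alpha_jp_j^{|S|-1}(1-p_j)^{w-|S|}=\mathbf 1[|S|=1].\tag{8}$$

Write $\sigma=\sigma^+-\sigma^-$ by separating the positive and negative coefficients. The combined mass is at most $2\ell^2\sum_jj^{-2}\le4\ell^2$. ∎

The third lemma changes the marks of these private points without changing any view.

**Lemma 3.** *Let $\frac12\Gamma^{-1/3}\le q\le\frac12$ and $0<\eta\le3q$. Let $\beta$ be the law of independent Bernoulli$(q)$ marks. There are nonnegative measures $\nu$ on sets and $\nu'$ on marked sets, each of mass $O(\ell^4\sqrt{q\Gamma})$, such that*

$$\nu\otimes\beta\equiv\nu'-\eta\sum_{i\in H}(\delta_{i,1}-\delta_{i,0}).\tag{9}$$

*Proof.* Let $\xi_1,\dots,\xi_\chi$ be independent Bernoulli$(q)$ variables, and put $X=\sum_c(\xi_c-q)$. Define

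$$L=\ln(2\chi)+\ell\ln\frac{\chi+1}q,\qquad\Lambda=\sqrt{2q\chi L}+L+1.$$

Since $\chi\le2\ell k$ and $1/q\le2k$, we have $L=O(\ell^2)$. Since $\chi\le2\ell\Gamma$ and $q\Gamma\ge1/2$, we have $\Lambda=O(\ell^2\sqrt{q\Gamma})$.

Let $P$ be a polynomial of degree at most $\ell$ that is nonnegative on $\{0,1\}^\chi$. Expand it in the orthonormal basis

$$\varphi_S=\prod_{c\in S}\frac{\xi_c-q}{\sqrt{q(1-q)}},\qquad|S|\le\ell.$$

There are at most $(\chi+1)^\ell$ terms. Each $|\varphi_S|$ is at most $q^{-\ell/2}$, so each coefficient is at most $q^{-\ell/2}\,\mathbb EP$ in absolute value. Hence

$$\max P\le\Big(\frac{\chi+1}q\Big)^\ell\,\mathbb EP.$$

Bernstein's inequality gives $\Pr[|X|>\Lambda-1]\le2e^{-L}$. Since $|X|\le\chi$,

$$|\mathbb E[PX]|\le(\Lambda-1)\,\mathbb EP+2\chi e^{-L}\max P\le\Lambda\,\mathbb EP.$$

Thus the two linear functionals $P\mapsto\mathbb E[P(1\pm X/\Lambda)]$ are nonnegative on nonnegative polynomials of degree at most $\ell$, and equal 1 at $P=1$. By Farkas' lemma, on all polynomials of degree at most $\ell$ they are expectations under probability distributions $\pi^\pm$ on $\{0,1\}^\chi$.

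Give each robot the bit of its color, and put $\varepsilon=q(1-q)/\Lambda$. A set $S\subseteq W\cap H$ has at most $\ell$ robots, all of distinct colors. Its marks under $\pi^\pm$ therefore have law

$$\beta_S\pm\varepsilon\dot\beta_S,\qquad\text{where}\quad\dot\beta_S(\xi)=\beta_S(\xi)\sum_{i\in S}\frac{\xi_i-q}{q(1-q)}.$$

For a single robot, $\dot\beta_S$ gives mass $+1$ to mark 1 and $-1$ to mark 0. Define

$$\nu=\frac\eta\varepsilon(\sigma^++\sigma^-),\qquad\nu'=\frac\eta\varepsilon(\sigma^+\otimes\pi^++\sigma^-\otimes\pi^-).$$

Both have mass at most $24\ell^2\Lambda$. By (8), on the event $T\cap W=S\ne\emptyset$, the difference $\nu'-\nu\otimes\beta$ induces the signed measure $\eta\,\mathbf 1[|S|=1]\,\dot\beta_S$ on the marks of $S$. This is (9). ∎

## Appendix III

*Proof of Theorem 2.* We identify a point with the set of actions covering it. A nonnegative measure on such points defines a coverage function. Robots outside $H$ have empty footprints.

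We generate each point from a set $T\subseteq H$, possibly marked, and from further independent randomness. Only robots in $T$ cover the point. Which actions of robot $i\in T$ cover it depends only on $i$'s own mark and the further randomness. Consequently, equivalent measures on sets or marked sets generate measures that agree on all neighbor-only evaluations. We write $\equiv$ for this agreement too.

*a) Two actions.* Apply Lemma 3 with $q=\eta=1/2$. To define $f_0$, take $T$ from the measure $\nu+\sigma^+$. Each $i\in T$ covers the point with exactly one of its two actions, chosen uniformly and independently.

Given $\mathcal A$, let mark 1 mean that the covering action is the one in $\mathcal A$. Then $f_0$ is generated by $(\nu+\sigma^+)\otimes\beta$. By (7) and (9),

$$(\nu+\sigma^+)\otimes\beta\equiv\nu'+\sigma^-\otimes\beta+\sum_{i\in H}\delta_{i,0}.$$

Let the right side define $f_{\mathcal A}$. The joint action $\mathcal A$ covers none of the last sum, so $f_{\mathcal A}(\mathcal A)=O(\ell^4\sqrt\Gamma)$. The opposite joint action covers mass at least $h$. Lemma 1 gives (2).

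*b) Many actions: the function $f_0$.* Apply Lemma 3 with

$$q=\tfrac12\Gamma^{-1/3},\qquad\eta=\frac r{1-q}\le3q,\qquad\text{where}\quad r=1-(1-q)^2.$$

Robot $i$ has an action $(i,x)$ for every $x\in\{0,1\}^n$. Call $x_i$ the *side* of this action. Given $T$, draw independently:

- a uniform bit $s_i$ for each robot $i$;
- a Bernoulli$(q)$ bit $y_x$ for each $x$, shared by all robots;
- a Bernoulli$(q)$ bit $z_{i,x}$ for each action $(i,x)$.

Action $(i,x)$ covers the point if and only if

$$i\in T,\qquad s_i=x_i,\qquad y_x\vee z_{i,x}=1.$$

For a measure $\theta$ on sets, let $[\theta]$ be the resulting measure on points. Define $f_0$ by

$$\mu_0=[\nu]+\tfrac1q[\sigma^+].$$

*c) Many actions: the function $f_{\mathcal A}$.* Let $a_i$ be robot $i$'s action in $\mathcal A$, and let $c_i$ be its side. Put $x^*=(1-c_i)_{i\in\mathcal N}$ and $\mathcal O=\{(i,x^*)\}_{i\in\mathcal N}$.

Let $[\cdot]_0$ and $[\cdot]_1$ denote the construction with $y_{x^*}$ fixed to 0 and 1. Since $[\cdot]=(1-q)[\cdot]_0+q[\cdot]_1$, equation (7) gives

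$$\tfrac1q[\sigma^+]\equiv\tfrac{1-q}q[\sigma^+]_0+[\sigma^-]_1+\sum_{i\in H}[\delta_i]_1.\tag{10}$$

For $i\in H$, define three distributions on points that only robot $i$ can cover:

- $P_i^*$ is $[\delta_i]_1$ conditioned on $s_i=1-c_i$. Its points are covered by $(i,x^*)$ and not by $a_i$.
- Under $P_i^1$, the point is covered by $a_i$. Every other action of robot $i$ on side $c_i$ covers it independently with probability $r$. No action on the opposite side covers it.
- $P_i^0$ is the same as $P_i^1$, except that $a_i$ does not cover the point.

When $s_i=c_i$, the bit $y_{x^*}$ affects none of robot $i$'s actions, because $(i,x^*)$ lies on the opposite side. Therefore

$$[\delta_i]_1=\tfrac12P_i^*+\tfrac12P_i^0+\tfrac r2(P_i^1-P_i^0).\tag{11}$$

We cancel the last term using $\nu$. Extend $[\cdot]$ to marked sets by setting the $z$-bit of $a_i$ equal to $i$'s mark. Then $[\nu\otimes\beta]=[\nu]$. The mark matters only if $s_i=c_i$ and the $y$-bit of $a_i$ is 0, so

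$$[\delta_{i,1}]-[\delta_{i,0}]=\tfrac{1-q}2(P_i^1-P_i^0).$$

By (9) and the choice of $\eta$,

$$[\nu]\equiv[\nu']-\tfrac r2\sum_{i\in H}(P_i^1-P_i^0).\tag{12}$$

Combining (10)–(12),

$$\mu_0\equiv[\nu']+\tfrac{1-q}q[\sigma^+]_0+[\sigma^-]_1+\tfrac12\sum_{i\in H}(P_i^*+P_i^0).$$

The right side is nonnegative, and we let it define $f_{\mathcal A}$. The joint action $\mathcal A$ covers no point of the last sum. Hence

$$f_{\mathcal A}(\mathcal A)\le O(\ell^4\sqrt{q\Gamma})+4\ell^2/q=O(\ell^4\Gamma^{1/3}).$$

The joint action $\mathcal O$ covers all points of every $P_i^*$, so $f_{\mathcal A}(\mathcal O)\ge h/2$. Lemma 1 again gives (2). ∎

*Proof of Corollary 2.* Here $\Gamma=n/k$. Set instead $\ell=\lceil\ln2n\rceil=O(\log k)$ and $h=\lfloor n\ell/(e^2k)\rfloor\le n$. If $h=0$, then $k/n>e^{-2}$ and the claim is trivial. Otherwise $n\ell/(2e^2k)\le h\le\chi$, so the robots of any $h$-set $H$ can all receive distinct colors.

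The function $f_0$ above, now written $f_0^H$, depends on $H$ and these parameters but not on the network. Run the algorithm on the average of $f_0^H$ over all $h$-sets. Let $W_1,\dots,W_n$ be its final views and $\mathcal A$ its output.

The fraction of $h$-sets that meet some view in more than $\ell$ robots is at most

$$n\binom k\ell(h/n)^\ell\le ne^{-\ell}\le\tfrac12.$$

For every other $H$, replace $f_0^H$ by $f_{\mathcal A}^H$ in the average. No evaluation changes, so the algorithm chooses the same neighbors and outputs $\mathcal A$.

Every term of the new average gives $\mathcal A$ value $O(\ell^4\Gamma^\gamma)$. For unreplaced terms, this is a bound on the total mass. The competing joint action does not depend on $H$, so it has average value at least $h/4$. ∎

## Appendix IV

*Proof of Proposition 1.*

*a) Part 1.* The underlying undirected graph has average degree at most $2(k-1)$. By Turán's theorem, it has an independent set $I$ of size at least $n/(2k)$. Each robot of $I$ chooses between a common point of weight 2 and a private point of weight 1. All other footprints are empty. RAG obtains 2, whereas $\mathrm{OPT}\ge|I|$.

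*b) Part 2.* Within each clique, RAG runs Sequential Greedy in some order and obtains half of that clique's optimum [2]. By subadditivity,

$$\mathrm{OPT}\le2\lceil n/k\rceil f(\mathcal A^{\rm RAG})\le(4n/k)\,f(\mathcal A^{\rm RAG}).$$

*c) Part 3.* We may assume $n\ge4k$. Fix a smooth function $\omega$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. For $x,y\ge0$, let

$$\Phi(x,y)=1-e^{-(x+y)}+\epsilon\,x\,\omega(x+y).$$

Outside the compact band $1\le x+y\le2$, the partial derivatives of orders one, two, and three have signs $+,-,+$. Inside the band, those of $1-e^{-(x+y)}$ have these signs and magnitude at least $e^{-2}$. A sufficiently small absolute constant $\epsilon>0$ therefore preserves the signs everywhere.

Give each robot two actions. For a joint action $\mathcal A$, define

$$f_{\mathcal A}(\mathcal S)=\Phi\Big(\frac{|\mathcal S\setminus\mathcal A|}{2k},\frac{|\mathcal S\cap\mathcal A|}{2k}\Big).$$

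Finite differences are integrals of the corresponding derivatives. Hence $f_{\mathcal A}$ is normalized, non-decreasing, and submodular, and it satisfies Definition 2 whenever $s$ lies outside the three sets there. The remaining cases follow from submodularity.

Every permitted evaluation has $|\mathcal S|\le2k$ and returns $1-e^{-|\mathcal S|/(2k)}$, whatever $\mathcal A$ is. Let $\mathcal A$ be the algorithm's output on these answers. Then $f_{\mathcal A}(\mathcal A)\le1$, while the opposite joint action has value at least $\epsilon n/(2k)$. ∎
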